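# The Optimal Smoothness of Penalty Functions That Guarantee Approximate Feasibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the programs with $m\ge4$ inequality constraints whose $\ell_1$ penalty is exact at level $\rho^*$. We ask how smooth a nondecreasing penalty term can be if, on all these programs, every global minimizer of the penalized objective violates each constraint by at most $\varepsilon$. For every $k\ge1$ and $1\le p\le\infty$, the least global Lipschitz constant of its $k$-th derivative in the $\ell_p$ norm is
$$m^{1-1/\bar p}\,\min\{\bar p,\ln m\}^{k^2/(k+1)}\,\rho^*/\varepsilon^k,\qquad \bar p=\max\{p,k+1\},$$
up to factors depending only on $k$. For convex penalty terms, the lower bound already holds on linear programs in one variable. Separable terms attain this order if and only if $p\le k+1$. For $k=1$, $p=2$ we find the exact constant. We also find the exact range of penalty parameters for which Liu's exponential smoothing guarantees $\varepsilon$-feasibility.

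## Keywords

Constrained Optimization, Exact Penalty Function, Smoothing Method, Approximate Feasibility, Lower Bound

## 1. Introduction

We consider the problem
$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le0,\ j=1,\dots,m,$$
where $f,g_j:\mathbb R^n\to\mathbb R$ are continuously differentiable. Write $g=(g_1,\dots,g_m)$, and let $u_+$ be the componentwise positive part of $u$. The $\ell_1$ penalty function (Zangwill [1], Han and Mangasarian [2]) is
$$F_1(x,\rho)=f(x)+\rho\|g(x)_+\|_1 .$$
We call $(P)$ *$\rho^*$-exact* if some feasible point $x^*$ minimizes $F_1(\cdot,\rho^*)$ over $\mathbb R^n$. Such a point solves $(P)$.

Since $F_1$ is not differentiable, Liu [3] replaces it by $f(x)+\sum_jP_{\rho\varepsilon}(g_j(x))$, where
$$P_{\rho\varepsilon}(t)=\rho t_++\tfrac12\varepsilon e^{-\rho|t|/\varepsilon}.\tag{1}$$
The convergence of the resulting algorithm rests on Theorem 2.4 of [3], by which every minimizer of the smoothed function is *$\varepsilon$-feasible*, that is, $\max_jg_j(x)\le\varepsilon$. That theorem is printed for $\rho\ge\rho^*$, but its proof and its later use take $\rho\ge\rho^*+m$. The curvature $\rho^2/(2\varepsilon)$ of (1) therefore grows quickly with $m$. Our question is how much of this growth is necessary.

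Sufficient penalty levels for $\varepsilon$-feasibility go back to Truemper [4] for the quadratic penalty and to Pinar and Zenios [5] for a linear-quadratic one. Li, Grigas and Atamtürk [6] study the dependence on $m$ for the softplus penalty. These works analyze particular separable functions.

Another line of work concerns uniform approximation of a given nonsmooth function, as in Nesterov [7] and Beck and Teboulle [8]. Samakhoana and Grimmer [9] characterize the best Euclidean smoothings of sublinear functions. Logarithmic lower bounds for smoothing the maximum are given by Epasto *et al.* [10] and by Samakhoana and Grimmer [11]. Higher derivatives of smooth approximations to the maximum norm were studied by Bentkus [12]. These results do not settle our question, because a penalty that guarantees feasibility need not be close to any prescribed function.

In this paper we allow any penalized objective $f(x)+\Psi(g(x))$ in which $\Psi$ is nondecreasing and depends only on $m$, $\rho^*$ and $\varepsilon$. The term $\Psi$ may couple the constraints and need not be convex. For $m\ge4$ we determine the least Lipschitz constant of each derivative of $\Psi$ in each $\ell_p$ norm, up to factors depending only on the order $k$ of the derivative.

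For $p\le k+1$ the classical power penalty turns out to have the optimal order, and our contribution is the lower bound. For $p>k+1$ every separable term loses a power of $m$. For $p=\infty$ the optimal order is $m(\ln m)^{k^2/(k+1)}$, which is also below the order $m(\ln m)^k$ given by the standard log-sum-exp smoothing of the $\ell_\infty$ penalty. To our knowledge, no lower bound for this guarantee over all such penalty terms was known.

Section 2 characterizes the guarantee and gives the exact thresholds for (1). Section 3 proves the lower bounds. Section 4 constructs optimal penalty terms and states the corresponding algorithm. Section 5 contains examples and a comparison.

## 2. Conditions for Approximate Feasibility

Fix $\rho^*>0$ and $\varepsilon>0$. Let $\mathcal P$ be the class of $\rho^*$-exact problems with $m$ constraints. Let $\mathcal C\subset\mathcal P$ consist of those with convex $f,g_j$, and let $\mathcal L\subset\mathcal C$ consist of the linear programs with $n=1$.

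**Definition 2.1** A *penalty term* is a $C^1$ function $\Psi:\mathbb R^m\to\mathbb R$ that is nondecreasing in each coordinate. It is *$\varepsilon$-exact* on a class if, for each problem in the class, every global minimizer of $f+\Psi\circ g$ is $\varepsilon$-feasible.

**Lemma 2.1** *(a) A penalty term is $\varepsilon$-exact on $\mathcal P$ if and only if*
$$\Psi(u)-\Psi(0)>\rho^*\|u_+\|_1\quad\text{whenever }\max_ju_j>\varepsilon.\tag{V}$$
*(b) For a convex penalty term, $\varepsilon$-exactness on $\mathcal C$ and on $\mathcal L$ are both equivalent to*
$$\nabla\Psi(u)\cdot u>\rho^*\|u_+\|_1\quad\text{whenever }\max_ju_j>\varepsilon.\tag{G}$$

*Proof* Let $x$ minimize $f+\Psi\circ g$ for a problem in $\mathcal P$, and put $u=g(x)$. Exactness gives $f(x^*)-f(x)\le\rho^*\|u_+\|_1$. Since $\Psi(g(x^*))\le\Psi(0)$, comparison with $x^*$ yields $\Psi(u)-\Psi(0)\le\rho^*\|u_+\|_1$. Thus (V) is sufficient.

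If the problem is convex, comparison with $(1-t)x+tx^*$ yields
$$0\le t\rho^*\|u_+\|_1+\Psi((1-t)u)-\Psi(u).$$
Dividing by $t\downarrow0$ gives $\nabla\Psi(u)\cdot u\le\rho^*\|u_+\|_1$. Thus (G) is sufficient on $\mathcal C$.

Suppose that (V) fails at $u$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac13]$ and to $1$ on $[\frac23,\infty)$. Take
$$g(x)=\chi(x)u,\qquad f(x)=Mx^2(1-x)^2-\rho^*\|u_+\|_1\chi(x).$$
This problem is $\rho^*$-exact with $x^*=0$. For large $M$, the point $x=1$ minimizes $f+\Psi\circ g$, and it is not $\varepsilon$-feasible.

Finally, suppose that $\Psi$ is convex and (G) fails at $u$. Put $c(u)=\nabla\Psi(u)\cdot u$. Since $c(u_+)\ge0$, we may move $u$ along the segment toward $u_+$ until $0\le c(u)\le\rho^*\|u_+\|_1$. This does not change $\max_ju_j$. The linear program with $f(x)=-c(u)x$ and $g(x)=xu$ is then $\rho^*$-exact with $x^*=0$. Its penalized objective is convex and is stationary at $x=1$, which is not $\varepsilon$-feasible. ∎

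This gives the sharp form of Theorem 2.4 of [3].

**Theorem 2.1** *Let $m\ge2$ and $\rho>0$. The term $\sum_jP_{\rho\varepsilon}(u_j)$ is $\varepsilon$-exact on $\mathcal P$ if and only if*
$$\rho-\rho^*\ge\frac m2-\frac12e^{-\rho}.\tag{2}$$
*It is $\varepsilon$-exact on $\mathcal C$, or on $\mathcal L$, if and only if*
$$\rho-\rho^*\ge\frac{m-1}{2e}+\frac\rho2e^{-\rho}.\tag{3}$$

*Proof* Put $s_j=\rho u_j/\varepsilon$ and $\beta=1-\rho^*/\rho$. Conditions (V) and (G) say that $\sum_j\omega(s_j)>0$ whenever $\max_js_j>\rho$, where respectively
$$\omega(s)=\beta s_++\tfrac12e^{-|s|}-\tfrac12,\qquad \omega(s)=\beta s_+-\tfrac12|s|e^{-|s|}.$$
If $\beta<0$, both conditions fail, and so do (2) and (3).

If $\beta\ge0$, then $\inf\omega$ equals $-\frac12$ and $-\frac1{2e}$ respectively. In both cases $\omega(s)/s$ increases on $(0,\infty)$, so $\omega$ increases strictly once it is positive. Hence the condition is equivalent to $\omega(\rho)+(m-1)\inf\omega\ge0$. This is (2) in the first case and (3) in the second. ∎

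## 3. Lower Bounds for Smooth Penalty Functions

The size of a penalty parameter depends on how a family of functions is parametrized, so we measure $\Psi$ itself. For $\Psi\in C^k$, let $L_{k,p}(\Psi)$ be the least $L\in[0,\infty]$ such that
$$\big|(D^k\Psi(u)-D^k\Psi(u'))[v_1,\dots,v_k]\big|\le L\|u-u'\|_p\|v_1\|_p\cdots\|v_k\|_p$$
for all arguments.

If $g(x)=Ax-b$, the $k$-th derivative of $\Psi\circ g$ has Euclidean Lipschitz constant at most $\|A\|_{2\to p}^{k+1}L_{k,p}(\Psi)$. Thus $p=2$ corresponds to a bound on the spectral norm of $A$, and $p=\infty$ to a bound on each constraint gradient. The cases $k=1$ and $k=2$ enter the analysis of gradient and Newton methods.

Throughout, we write
$$\bar p=\max\{p,k+1\},\quad \sigma=\frac{\bar p}{k+1},\quad r=\min\{\bar p,\ln m\},\quad \Lambda=m^{1-1/\bar p}\,r^{k^2/(k+1)}.$$
The letters $c,C$ denote positive constants depending only on $k$, and $\mathbf 1$ is the vector of ones.

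The first lemma is a known type of estimate for the diagonal of a multilinear form; see Zalduendo [13].

**Lemma 3.1** *Let $L=L_{k,p}(\Psi)<\infty$. For almost every $u$ and all vectors $b\ge0$,*
$$\sum_jb_j|\partial_j^{k+1}\Psi(u)|\le L\|b\|_\sigma.\tag{4}$$
*If $\Psi(u)=\sum_j\psi_j(u_j)$ and $\ell_j$ is the Lipschitz constant of $\psi_j^{(k)}$, then*
$$m^{-1/\sigma}\sum_j\ell_j\le L\le m^{1-1/\sigma}\max_j\ell_j.\tag{5}$$

*Proof* By Rademacher's theorem, $T=D^{k+1}\Psi(u)$ exists almost everywhere, and its norm on $\ell_p$ is at most $L$. Each diagonal entry $T_{j\dots j}$ is therefore at most $L$ in absolute value. This proves (4) for $p\le k+1$.

For $p>k+1$, put $v_j=b_j^{1/(k+1)}$. Take independent uniform sign vectors $\xi^1,\dots,\xi^k$, and set $\xi^{k+1}_j=\operatorname{sign}(T_{j\dots j})\xi^1_j\cdots\xi^k_j$. With componentwise products,
$$\sum_jb_j|T_{j\dots j}|=\mathbb E\,T[\xi^1v,\dots,\xi^{k+1}v]\le L\|v\|_p^{k+1}=L\|b\|_\sigma .$$

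The left inequality in (5) follows from (4) with $b=\mathbf 1$ by taking the essential supremum. The right one follows from Hölder's inequality and $\|v\|_{k+1}\le m^{1/(k+1)-1/\bar p}\|v\|_p$. ∎

We shall test (G) at a random point. The distributions come from integration by parts, in the manner of Stein's identity [14]. They are chosen so that nonnegativity of the gradient removes all derivatives of intermediate order.

**Lemma 3.2** *Let $U$ be uniform on $[0,1]$ and let $Y$ be exponential with mean one. There are $\gamma\in(0,1)$ and $a\ge1$, depending only on $k$, such that*
$$\mathbb E[(U-1+\gamma)q(U)]\le\mathbb E|q^{(k)}(U)|,\tag{6}$$
$$\mathbb E[(Y-a)q(Y)]\le\mathbb E\big[(Y+k)|q^{(k)}(Y)|\big]\tag{7}$$
*for every $q:\mathbb R\to[0,\infty)$ whose derivative of order $k-1$ is Lipschitz.*

*Proof* Let $V(y)=y^k(1-y)^k$ and $W=(-1)^kV^{(k)}$, so that $W(1)=k!$. Put $M=2k!+\max_{[0,1]}|W'|$ and $\gamma=k!/M$. Then $W(y)\ge M(y-1+\gamma)$ on $[0,1]$. Since $q\ge0$, integrating by parts $k$ times gives
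$$M\int_0^1(y-1+\gamma)q\le\int_0^1Wq=\int_0^1Vq^{(k)}\le\int_0^1|q^{(k)}|.$$
As $M\ge1$, this proves (6).

For (7), take $V(y)=\chi(y)(y+k)e^{-y}$, with $\chi$ as in Lemma 2.1. Then $W=(-1)^kV^{(k)}$ equals $ye^{-y}$ for $y\ge1$. Hence $W(y)\ge(y-a)e^{-y}$ on $[0,\infty)$ for some $a\ge1$. We integrate by parts on $[0,\infty)$ in the same way. The boundary terms vanish because $V=0$ near $0$ and the derivatives of $q$ grow at most polynomially. ∎

**Lemma 3.3** *Let $\theta:\mathbb R^2\to\mathbb R$ be $C^k$ and nondecreasing, with $\nabla\theta(w)\cdot w\ge0$ whenever $\max\{w_1,w_2\}>1$. Then $\|\nabla\theta\|_1\le CL_{k,\infty}(\theta)$ on $[-2,2]^2$.*

*Proof* Otherwise there are such functions $\theta_i$ with $\theta_i(0)=0$, $\max_{[-2,2]^2}\|\nabla\theta_i\|_1=1$ and $L_{k,\infty}(\theta_i)\to0$. Let $Q_i$ be the Taylor polynomial of degree $k$ of $\theta_i$ at $0$. Then $\nabla\theta_i-\nabla Q_i\to0$ locally uniformly. So a subsequence of $Q_i$ converges to a nonconstant polynomial $Q$ that satisfies the hypotheses of the lemma.

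Let $H$ be the leading homogeneous part of $Q$, of degree $d\ge1$. By dilation, $\nabla H\ge0$ everywhere. A nonzero nonnegative form has even degree, so $d$ is odd. Dilation also gives $dH(w)=\nabla H(w)\cdot w\ge0$ whenever $w$ has a positive coordinate. If $w_1>0>w_2$, this applies to both $w$ and $-w$. Hence $H$ vanishes on an open set, a contradiction. ∎

The next lemma limits how strongly a smooth function can react whenever some coordinate is large.

**Lemma 3.4** *Let $m\ge4$ and $N=\lfloor m/2\rfloor$. Let $\Theta:\mathbb R^N\to\mathbb R$ be $C^k$ and nondecreasing, with $L_{k,p}(\Theta)\le L<\infty$. If $\nabla\Theta(w)\cdot w\ge\delta$ whenever $\max_jw_j>1$, then $\delta\le CLr^{-k}$.*

*Proof* We may assume $\delta>0$. The hypotheses persist when some coordinates are fixed at zero. Keeping two coordinates and applying Lemma 3.3 at $(2,0)$ gives $\delta\le CL$. So we may assume that $r$ exceeds a large constant depending on $k$, and in particular that $r\ge4a$.

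Keep $d=\lfloor e^r/2\rfloor\le N$ coordinates. Lemma 3.3, applied to $\theta(x,y)=\Theta(x,y,\dots,y)$, gives
$$\Theta(\mathbf 1)-\Theta(-\mathbf 1)\le Cd^{k+1}L.\tag{8}$$

Let $h=4/r$ and $w_j=h(Y_j-a)$, where $Y_1,\dots,Y_d$ are independent copies of $Y$. Note that $w_j\ge-1$. Apply (7) to $\partial_j\Theta\ge0$ as a function of $Y_j$, sum over $j$, and use (4):
$$\mathbb E[\nabla\Theta(w)\cdot w]\le Lh^{k+1}\,\mathbb E\|(Y_j+k)_j\|_\sigma\le Lh^{k+1}d^{1/\sigma}(k+1+\ln d)\le CLr^{-k}.\tag{9}$$
Here we used $\mathbb E\max_jY_j\le1+\ln d$ and $d^{1/\sigma}\le e^{r(k+1)/\bar p}\le e^{k+1}$.

It remains to treat the event $B=\{\max_jw_j\le1\}$. Since $\mathbb P(w_1>1)=e^{-a-r/4}\ge e^{-r/2}$, for large $r$ we have
$$\mathbb P(B)\le\pi:=\mathbb P(w_1\le1)^{d-1}\le\exp(-e^{r/2}/4)\le\tfrac12 .$$
On $B$ we have $w\in[-1,1]^d$ and $\nabla\Theta(w)\cdot w\ge-\sum_j\partial_j\Theta(w)$. The density of $w_j$ is at most $1/h$. Integrating first in $w_j$ and using monotonicity, we get
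$$\mathbb E[1_B\,\partial_j\Theta(w)]\le\pi h^{-1}\big(\Theta(\mathbf 1)-\Theta(-\mathbf 1)\big).$$
Together with (8) and (9), this gives
$$\frac\delta2\le\mathbb E[1_{B^c}\nabla\Theta(w)\cdot w]\le CLr^{-k}+CL\,r\,e^{(k+2)r}\exp(-e^{r/2}/4)\le CLr^{-k}.\qquad∎$$

**Theorem 3.1** *Let $m\ge4$, $k\ge1$ and $1\le p\le\infty$. Let $\Psi$ be a $C^k$ penalty term that is $\varepsilon$-exact on $\mathcal P$, or is convex and $\varepsilon$-exact on $\mathcal L$. Then*
$$L_{k,p}(\Psi)\ge c\,\Lambda\,\rho^*/\varepsilon^k.\tag{10}$$
*If $\Psi$ is also separable, then*
$$L_{k,p}(\Psi)\ge c\,m^{\frac k{k+1}+1-\frac1\sigma}\,\rho^*/\varepsilon^k.\tag{11}$$

*Proof* Replacing $\Psi(u)$ by $\Psi(\varepsilon u)/(\rho^*\varepsilon)$, we may take $\varepsilon=\rho^*=1$. By Lemma 2.1, $\Psi$ satisfies (V) or (G). If it satisfies (V), define
$$\widehat\Psi(u)=\int_0^1\frac{\Psi(su)-\Psi(0)}s\,ds.\tag{12}$$
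Then $D^i\widehat\Psi(u)=\int_0^1s^{i-1}D^i\Psi(su)\,ds$ for $1\le i\le k$. So $\widehat\Psi$ is nondecreasing, and
$$\nabla\widehat\Psi(u)\cdot u=\Psi(u)-\Psi(0),\qquad L_{k,p}(\widehat\Psi)\le\frac{L_{k,p}(\Psi)}{k+1}.$$
Separability is also preserved. We may therefore assume (G), and that $L=L_{k,p}(\Psi)$ is finite.

Write $u=(v,w)$ with $w\in\mathbb R^N$ and $N=\lfloor m/2\rfloor$. For $t>0$ let $v_j=t(U_j-1+\gamma)$, where the $U_j$ are independent copies of $U$. Then $\mathbb E\|v_+\|_1\ge\gamma^2mt/4$. For each fixed $w$, (6) and (4) applied to $\Psi(\cdot,w)$ give
$$\mathbb E[\nabla_v\Psi(v,w)\cdot v]\le Lt^{k+1}m^{1/\sigma}.$$

The function $\Theta(w)=\mathbb E\Psi(v,w)$ is nondecreasing and has $L_{k,p}(\Theta)\le L$. Taking expectations in (G), we obtain
$$\nabla\Theta(w)\cdot w\ge\tfrac14\gamma^2mt-Lt^{k+1}m^{1/\sigma}\quad\text{whenever }\max_jw_j>1.$$
By Lemma 3.4,
$$\tfrac14\gamma^2mt\le Lt^{k+1}m^{1/\sigma}+CLr^{-k}.$$
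Now choose
$$t=m^{-1/\bar p}\,r^{-k/(k+1)}.\tag{13}$$
Then $t^{k+1}m^{1/\sigma}=r^{-k}$, so $L\ge c\,mt\,r^k=c\Lambda$. This proves (10).

For $m<8$, (11) follows from (10). Let $m\ge8$ and let $\Psi$ be separable. By (5), at least $m/2$ indices satisfy $\ell_j\le2Lm^{1/\sigma-1}$. Fix the other coordinates at zero. The restricted function satisfies (G), and by (5) its constant $L_{k,k+1}$ is at most $2Lm^{1/\sigma-1}$. The bound just proved, with $p=k+1$, shows that this constant is at least $c\,m^{k/(k+1)}$. This proves (11). ∎

## 4. Optimal Smooth Penalty Functions and the Algorithm

The proof above involves two effects. Small values of many constraints reduce the margin in (G) by an amount of order $mt$, and the penalty must recover this amount whenever one constraint is violated by more than $\varepsilon$. We use one term for each effect.

Let $\psi$ be the convolution of $s_+$ with a fixed smooth probability density supported in $[0,1]$. Then $\psi$ is convex and nondecreasing, vanishes on $(-\infty,0]$, and satisfies $\psi(s)\ge s_+-1$. Its derivatives of positive order are bounded. With $t$ as in (13) and $\nu=\max\{r,k+2\}$, define
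$$\Psi_0(u)=\sum_{j=1}^mt\,\psi(u_j/t)+mt\,\psi\big(3\|u_+\|_\nu-1\big),\qquad \Psi_{\rho\varepsilon}(u)=\rho\varepsilon\,\Psi_0(u/\varepsilon).\tag{14}$$

**Theorem 4.1** *Let $m\ge4$, $k\ge1$ and $1\le p\le\infty$. The function $\Psi_{\rho\varepsilon}$ is a convex, nonnegative $C^{k+1}$ penalty term that vanishes for $u\le0$. It is $\varepsilon$-exact on $\mathcal P$ for every $\rho\ge\rho^*$, and*
$$L_{k,p}(\Psi_{\rho\varepsilon})\le C\Lambda\rho/\varepsilon^k .$$
*Thus (10) is sharp up to a factor depending only on $k$. The same holds for (11).*

*Proof* It suffices to take $\rho=\varepsilon=1$. Convexity, monotonicity, nonnegativity and the vanishing property are immediate. Put $Z(u)=\|u_+\|_\nu$. If $\max_ju_j>1$, then $Z>1$ and
$$\Psi_0(u)\ge\|u_+\|_1-mt+mt(3Z-2)>\|u_+\|_1.$$
So (V) holds.

By (5), the first term of $\Psi_0$ has $L_{k,p}\le Ct^{-k}m^{1-1/\sigma}=C\Lambda$.

For the second term, let $S=Z^\nu=\sum_j(u_j)_+^\nu$, which is $C^{k+1}$ because $\nu>k+1$. We measure multilinear forms on $\ell_\nu$. Where $Z>0$, Hölder's inequality gives $\|D^iS\|\le\nu^iZ^{\nu-i}$ for $i\le k+1$. The $l$-th derivative of $S\mapsto S^{1/\nu}$ is at most $(l-1)!\,\nu^{-1}Z^{1-l\nu}$ in absolute value. The chain rule therefore gives
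$$\|D^iZ\|\le C\nu^{i-1}Z^{1-i},\qquad1\le i\le k+1.$$
The function $\psi(3Z-1)$ vanishes where $Z\le\frac13$. Hence it is $C^{k+1}$, and a second use of the chain rule bounds its derivative of order $k+1$ by $C\nu^k\le Cr^k$.

Either $\nu\ge p$ or $\nu\ge\ln m$, and in both cases $\|v\|_\nu\le e\|v\|_p$. So the second term of $\Psi_0$ has $L_{k,p}\le Cmt\,r^k=C\Lambda$.

For (11), take the power penalty $m^{k/(k+1)}\sum_j(u_j)_+^{k+1}$. It satisfies (V), because $\|u_+\|_1\le m^{k/(k+1)}\|u_+\|_{k+1}$, and $\|u_+\|_{k+1}>1$ when $\max_ju_j>1$. By (5), its constant $L_{k,p}$ equals $(k+1)!\,m^{k/(k+1)+1-1/\sigma}$. ∎

For Euclidean curvature the optimum can be found exactly. It is attained by a shifted quadratic penalty, of the kind used in augmented Lagrangians [15].

**Theorem 4.2** *Let $m\ge4$. The least value of $L_{1,2}$ among penalty terms that are $\varepsilon$-exact on $\mathcal P$ is*
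$$(1+\sqrt m)\,\rho^*/(2\varepsilon).$$
*Among convex penalty terms that are $\varepsilon$-exact on $\mathcal C$, or on $\mathcal L$, it is half of this number. In each case the least value $L$ is attained by $\frac L2\sum_j\big(u_j+\frac{\rho^*}{2L}\big)_+^2$.*

*Proof* Take $\varepsilon=\rho^*=1$. Suppose that $\Psi$ satisfies (G) and $L_{1,2}(\Psi)\le L$, where $0<L<(1+\sqrt m)/4$. Put $\lambda=\nabla\Psi(0)$, so that
$$\nabla\Psi(u)\cdot u\le\lambda\cdot u+L\|u\|_2^2.$$
Relabel so that $\lambda_1$ is the least coordinate, and put $z=(\lambda_1-\frac12)_+$. For $j\ge2$ choose $u_j$ to minimize $\lambda_ju_j+Lu_j^2-(u_j)_+$. The minimum is
$$-\frac{\max\{\lambda_j,1-\lambda_j\}^2}{4L}\le-\frac{1/4+z}{4L}.$$
Letting $u_1\downarrow1$ in (G), we obtain
$$L-\tfrac12+z\ge\frac{m-1}{4L}\Big(\frac14+z\Big).$$
Since $4L<1+\sqrt m\le m-1$, the terms in $z$ can be dropped. What remains is $(4L-1)^2\ge m$, a contradiction. This proves the bound under (G). Applying it to (12) gives twice this bound under (V).

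For the shifted quadratic, each coordinate contributes at least $-1/(16L)$ to $\nabla\Psi(u)\cdot u-\|u_+\|_1$. A coordinate exceeding $1$ contributes more than $L-\frac12$. So (G) holds when $L=(1+\sqrt m)/4$. The corresponding bounds for $\Psi(u)-\Psi(0)-\|u_+\|_1$ are $-1/(8L)$ and $(L-1)/2$. So (V) holds when $L=(1+\sqrt m)/2$. ∎

When $\rho^*$ is unknown, the updating rule of [3] can be used with (14).

**Algorithm 4.1**

*Step 1.* Choose $\varepsilon_1>0$ and $\rho_1>0$, and set $i=1$.

*Step 2.* Compute a global minimizer $x^i$ of $f+\Psi_{\rho_i\varepsilon_i}\circ g$.

*Step 3.* Set $\rho_{i+1}=\rho_i$ if $x^i$ is $\varepsilon_i$-feasible, and $\rho_{i+1}=2\rho_i$ otherwise. Set $\varepsilon_{i+1}=\varepsilon_i/2$, increase $i$ by one and return to Step 2.

**Theorem 4.3** *Suppose that $m\ge4$, that $(P)$ is $\rho^*$-exact, and that the minimizers in Step 2 exist. Then $\rho_i\le\max\{\rho_1,2\rho^*\}$ for all $i$. For all large $i$, the point $x^i$ is $\varepsilon_i$-feasible and*
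$$-m\rho^*\varepsilon_i\le f(x^i)-f(x^*)\le0.$$
*Every limit point of $\{x^i\}$ solves $(P)$.*

*Proof* By Theorem 4.1, the parameter is doubled only when $\rho_i<\rho^*$. This gives the bound on $\rho_i$ and the eventual feasibility. The upper estimate holds because the penalty is nonnegative and vanishes at $g(x^*)$. The lower estimate follows from $\rho^*$-exactness. The last assertion follows by continuity. ∎

In particular, if $\rho_1\le\rho^*$, every penalty term used by the algorithm has $L_{k,p}\le C\Lambda\rho^*/\varepsilon_i^k$, which matches (10).

## 5. Examples and Comparison

*Example 5.1* Let $m\ge2$ and $T=(m-1)/(2e)$. Consider
$$\min\ 0\quad\text{s.t.}\quad g_1(x)=x\le0,\qquad g_j(x)=-x/T\le0,\ j=2,\dots,m.$$
The $\ell_1$ penalty is exact for every positive parameter. With (1), the smoothed objective is strictly convex and coercive, and its derivative at $x=T\varepsilon/\rho$ equals $-\frac\rho2e^{-T}<0$. Its minimizer therefore exceeds $\varepsilon$ whenever $\rho\le T$, for every $\varepsilon>0$. So Algorithm 3.1 of [3] must end with $\rho>T$ on this problem, and the condition $\rho\ge\rho^*$ alone does not suffice in Theorem 2.4 of [3].

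*Example 5.2* Take convex programs with $m=10^4$ and $\rho^*=1$. By (3), the function (1) guarantees $\varepsilon$-feasibility only for $\rho>1840$. Its Euclidean curvature then exceeds $1.69\times10^6/\varepsilon$. By Theorem 4.2, the optimum is $25.25/\varepsilon$.

For $k=1,2$, (5) shows that the term built from (1) has $L_{k,p}=\frac12\rho^{k+1}\varepsilon^{-k}m^{1-1/\sigma}$. Condition (3) forces $\rho^{k+1}\ge\rho^*T^k$. Table 1 compares the resulting bounds with Theorems 3.1 and 4.1.

**Table 1.** Order of $L_{k,p}$ for $\varepsilon$-exact penalty terms, in units of $\rho^*/\varepsilon^k$.

| $(k,p)$ | Function (1), at least | Best separable term | Best term |
|---|---|---|---|
| $(1,2)$ | $m$ | $m^{1/2}$ | $m^{1/2}$ |
| $(2,2)$ | $m^2$ | $m^{2/3}$ | $m^{2/3}$ |
| $(1,\infty)$ | $m^2$ | $m^{3/2}$ | $m(\ln m)^{1/2}$ |
| $(2,\infty)$ | $m^3$ | $m^{5/3}$ | $m(\ln m)^{4/3}$ |

These bounds concern global Lipschitz constants of a single penalty term that must serve a whole class of problems. They are not iteration lower bounds, and they do not restrict methods that adapt the term to the multipliers of the given problem. The exact constants for $(k,p)\ne(1,2)$ are not determined here.
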